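# Margin-Free Sample Complexity of Risk-Averse Trajectory Optimization under Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample-based planner fits its plan to the same samples that it uses to check safety. We ask how many samples ensure that the true probability of ever colliding is at most about $\alpha$. We study smooth nonlinear systems that start away from the obstacles and are driven by additive Brownian noise of size $\sigma=O(1/\sqrt{\log(1/\alpha)})$. The noise may be degenerate, but it must reach every nearly active constraint. We prove that order $D/\alpha$ samples make every feasible plan safe, without convexity or padding, where $D$ is independent of the numbers of decision variables and obstacles. For bounded open-loop controls entering affinely, with arbitrary parameter uncertainty, $D=\sqrt{\log(1/\alpha)}/\sigma$, and the method needs this many samples in the worst case. Without parameter uncertainty, $D$ is polylogarithmic in $1/\alpha$, even for feedback laws, and the average-value-at-risk constraint is conservative by only a constant factor in the risk level. The main tool is a reverse isoperimetric inequality for collision events.

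## I. Introduction

Lew, Bonalli and Pavone [1] plan under uncertainty by constraining the average value-at-risk (AV@R) of the worst constraint violation along a trajectory, which they estimate from $M$ samples. Their finite-sample guarantee of feasibility tightens the constraint by a margin. It requires a sample size that grows with the number of control parameters, with $\alpha^{-2}$, and with the inverse square of the margin. Their experiments use 30 to 50 samples, report no such tightening, and still find collision rates below $\alpha$.

This gap raises three questions.

- Is the program safe without a margin, however many control parameters it has?
- How many samples does it need, and do aleatoric and epistemic uncertainty cost the same?
- How much is lost by using AV@R in place of the joint chance constraint?

**Contributions:** We answer these questions for smooth systems with additive noise, under assumptions (A1)–(A3) below. These bound the noise size, keep the initial state away from the obstacles, and require the noise to reach the constraints.

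- First, we show that slightly enlarging all obstacles changes a collision probability of order $\alpha$ by a factor close to one, whatever their number and arrangement (Lemma 1).
- Second, we prove that order $(D+\log(1/\beta))/\alpha$ samples make all feasible plans safe with confidence $1-\beta$ (Theorem 1). This is the sample size of the convex scenario approach, with the number of variables replaced by the effective dimension $D$ of Table I.
- Third, without epistemic uncertainty, we place the sampled AV@R constraint between joint chance constraints at levels $c\alpha$ and $\alpha$ (Theorem 2).
- Finally, we prove the lower bounds of Table I for the solutions of the sampled program (Theorem 3).

*Table I. Order of the effective dimension $D$. Here $r=\sqrt{\log(1/\alpha)}$, $n$ is the state dimension, and $d\ge3$ is the workspace dimension.*

| Uncertainty | Plans | Sufficient | Necessary in the worst case |
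|---|---|---|---|
| noise and parameters | open-loop, control-affine | $r/\sigma$ | $r/\sigma$ |
| noise only | any, including feedback | $r^{2n+4}$ | $r^{n+1}$ |
| noise only | open-loop, control-affine | $r^{d+1}\log^{(d+3)/2}(2r)$ | $r^{d+1}$ |

In a three-dimensional workspace, the last row gives $\alpha^{-1}\log^2(1/\alpha)$ samples, up to powers of $\log\log(1/\alpha)$.

## II. Related work

A convex scenario program with $z$ variables needs order $(z+\log(1/\beta))/\alpha$ samples [2], and fewer for structured constraints [3]. Nonconvex extensions bound the VC dimension [4], count support constraints after solving [5], or exploit uncertainty that enters the constraints additively [6]. Luedtke and Ahmed [7] treat Lipschitz constraints by combining a margin with a covering of the decision set. Lauer [8] removes the explicit dependence on dimension for a class of nonconvex programs, again with a margin. We know of no earlier a priori bound that needs no margin and covers all measurable controls of a nonlinear stochastic differential equation.

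In optimal control, sampling errors of optimal values are bounded in [9], [10] for uncertain differential equations, and uniformly over time grids in [11] for sampled Bellman recursions. These bounds do not control small collision probabilities in relative terms. AV@R is a standard safe approximation of a chance constraint [12]. Its asymptotic conservatism in finite-dimensional programs is studied in [13].

Our proofs build on several known ideas. Reverse Gaussian isoperimetric inequalities hold for convex sets [14], [15] and for parallel sets in finite dimension [16], and Gaussian surface area is known to control learnability [17]. Lemma 1 borrows the idea of moving mass along normals, but gives a relative bound for nonconvex sets of Brownian paths. The covering step follows the pattern of [7]. The cells of size about $1/r$ and the Bonferroni argument come from Pickands' double-sum method [18].

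## III. Risk functions

For an integrable random variable $Z$, let $\mathrm{V@R}_s(Z)=\inf\{z:\mathbb P(Z>z)\le s\}$ and

$$\mathrm{AV@R}_\alpha(Z)=\min_{z\in\mathbb R}\Big(z+\frac1\alpha\mathbb E(Z-z)_+\Big)=\frac1\alpha\int_0^\alpha \mathrm{V@R}_s(Z)\,ds.\tag{1}$$

The second formula gives

$$\mathrm{AV@R}_\alpha(Z)\le0\implies\mathbb P(Z>0)\le\alpha.\tag{2}$$

A hat denotes the same quantity under the empirical distribution of the samples. Throughout, $0<\alpha\le1/3$ and $r=\sqrt{\log(1/\alpha)}\ge1$.

## IV. Problem formulation

Let $W$ be a standard Brownian motion in $\mathbb R^n$ on $[0,1]$. Let $\xi$ be an independent random parameter with values in any measurable space. They model aleatoric and epistemic uncertainty, respectively. Each plan $u$ in a set $\mathcal U$ determines a drift $b_u$ and a trajectory

$$x_u(t)=x_0(\xi)+\int_0^t b_u(s,x_u(s),\xi)\,ds+\sigma\Sigma(\xi)W_t.\tag{3}$$

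Here $\sigma>0$ is a scalar and the matrix $\Sigma$ may be singular. A plan may be an open-loop control or a feedback law. Given finitely many constraint functions $G_1,\dots,G_N$, put

$$Z_u=\max_{t\in[0,1]}\max_{j\le N}G_j(t,x_u(t),\xi),\qquad p_u(z)=\mathbb P(Z_u>z).\tag{4}$$

The collision probability is $p_u(0)$. The goal is to minimize a given cost $J(u)$ subject to the joint chance constraint $p_u(0)\le\alpha$.

## V. Sample average approximation

Draw $M$ independent copies $(\xi^i,W^i)$ of $(\xi,W)$. Let $Z_u^i$ be the resulting values of $Z_u$, and let $\hat p_u(z)$ be the fraction of them that exceed $z$. Following [1], consider

$$\textbf{SOCP}_M:\qquad\min_{u\in\mathcal U}J(u)\quad\text{s.t.}\quad\widehat{\mathrm{AV@R}}_\alpha(Z_u)\le0.\tag{5}$$

Our safety guarantees hold for every feasible point. They therefore also apply with a sampled cost, with terminal constraints, and to the output of a local solver.

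## VI. Theoretical analysis

Fix $K\ge2$. The following assumptions are imposed for all $u$, $\xi$ and $j$.

**(A1)** We have $\sigma\le K/r$, $|\Sigma|\le K$ and $|b_u(t,x_0,\xi)|\le K$. All data are measurable, and $G_j$ is continuous in $(t,x)$. The $x$-derivatives of $b_u$ and $G_j$ exist, are bounded by $K$, and are $K$-Lipschitz in $x$.

**(A2)** We have $G_j(t,x_0,\xi)\le-2/K$ for $t\le1/K$.

Under (A1), equation (3) has a unique solution for every continuous path $W$. Let $\Psi(t,s)$ be the transition matrix of $A(t)=D_xb_u(t,x_u(t),\xi)$. The sensitivity of constraint $j$ at time $t$ to the noise at time $s$ is

$$\ell_{t,j}(s)=\Sigma^\top\Psi(t,s)^\top\nabla G_j(t,x_u(t),\xi)\,\mathbf 1_{s\le t}.\tag{6}$$

**(A3)** For every continuous path $W$ starting at $0$, if $|G_j(t,x_u(t),\xi)|\le1/K$, then $\int_0^t|\ell_{t,j}(s)|^2ds\ge t^K/K$.

The bound on $\sigma$ says that disturbances of probability $\alpha$ have bounded size. Assumption (A3) is a controllability condition on the noise, which we verify for mechanical systems in Section VII. We also use two optional conditions.

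**(OL)** Plans are measurable maps $u:[0,1]\to\mathbb R^m$ with $|u|\le K$. The drift is $b_u=b^0(t,x,\xi)+g(x,\xi)u(t)$, where $g$ is bounded by $K$ and $K$-Lipschitz in $x$.

**(AL)** The uncertainty is only aleatoric, that is, $\xi$ is constant.

The relevant length scale is $\varepsilon=\sigma/r$. Our first result says that the noise blurs the boundaries of the obstacles at this scale.

**Lemma 1 (Reverse isoperimetry).** *Assume (A1)–(A3). For every $\gamma\in(0,1]$ there is $a=a(K,n,\gamma)\in(0,1]$ such that, for all $u$,*

$$p_u(-a\varepsilon)\le(1+\gamma)\,p_u(a\varepsilon)+\gamma\alpha.\tag{7}$$

The noise thus supplies the margin that covering arguments usually obtain from padding.

**Theorem 1 (Safety of all feasible plans).** *Assume (A1)–(A3), and define $D$ in any one of the following cases:*

*(a) under (OL), $D=r/\sigma$;*

*(b) under (AL), $D=r^{2n+4}$;*

*(c) under (OL) and (AL), if the $G_j$ depend on $x$ only through a common set of at most $d$ coordinates, where $d\ge3$, then $D=r^{d+1}\log^{(d+3)/2}(2r)$.*

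*For every $\eta\in(0,1]$ there are $C,\tau>0$, depending only on $K,n,m,d,\eta$, with the following property. If $\beta\in(0,1)$ and*

$$M\ge\frac C\alpha\Big(D+\log\frac1\beta\Big),\tag{8}$$

*then with probability at least $1-\beta$, simultaneously for all $u\in\mathcal U$,*

$$\hat p_u(\tau\varepsilon)\le\alpha\implies p_u(0)\le(1+\eta)\alpha.\tag{9}$$

*In particular, by (2), every feasible plan of $\textbf{SOCP}_M$ satisfies $p_u(0)\le(1+\eta)\alpha$.*

Without epistemic uncertainty, the factor $1+\eta$ can be removed, and AV@R loses only a constant factor.

**Theorem 2 (Conservatism of AV@R).** *Assume (A1)–(A3) and (AL), and take $D$ from any applicable case of Theorem 1. There are $c,C>0$, depending only on $K,n,m,d$, such that under (8):*

*(i) with probability at least $1-\beta$, every feasible plan of $\textbf{SOCP}_M$ satisfies $p_u(0)\le(1-c)\alpha$;*

*(ii) each fixed plan $v$ with $p_v(0)\le c\alpha$ satisfies $\mathrm{AV@R}_\alpha(Z_v)\le0$, and is feasible for $\textbf{SOCP}_M$ with probability at least $1-\beta$.*

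*Part (ii) also holds without (AL) if $Z_v$ is replaced by $\min(Z_v,\varepsilon)$ in the AV@R constraint.*

Hence, under (AL), for any such $v$ and with probability at least $1-2\beta$, every solution of $\textbf{SOCP}_M$ meets the joint chance constraint and costs at most $J(v)$.

**Theorem 3 (Lower bounds).** *Let $d\ge1$. There are $c,\alpha_0>0$, depending only on $d$, such that for each $\alpha\le\alpha_0$ the following problems exist. They satisfy (A1)–(A3) and (OL) with $K=4$.*

*(a) For each $\sigma\le1/r$, a problem with $n=2$ and $m=1$, for which we put $D_*=r/\sigma$.*

*(b) For some $\sigma>0$, a problem with $n=m=d$ that satisfies (AL), for which we put $D_*=r^{d+1}$.*

*In both problems, if $\beta\le1/2$ and $M\le c(D_*+\log(1/\beta))/\alpha$, then with probability greater than $\beta$, $\textbf{SOCP}_M$ has solutions and all of them satisfy $p_u(0)>2\alpha$.*

The two kinds of uncertainty therefore behave differently as $\sigma\to0$. With Brownian noise alone, the required sample size stays bounded. With uncertain parameters as well, it can grow like $1/\sigma$. All proofs are in the appendix.

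## VII. Numerical resolution and applications

**Discretization.** The premise of (9) tolerates violations of depth $\tau\varepsilon$. Theorem 1 therefore applies to any numerical scheme that underestimates each $Z_u^i$ by at most $\tau\varepsilon$. Once this accuracy is reached, refining the time grid or the controls requires no further samples.

**Example 1 (Nondegenerate noise).** Suppose that $\Sigma$ has a uniformly bounded inverse and that $|\nabla G_j|$ is uniformly bounded below where $|G_j|$ is small. Since $\Psi$ has a bounded inverse, $|\ell_{t,j}(s)|\ge c$ for $s\le t$. Thus (A3) holds for large $K$.

**Example 2 (Random forces).** Let $x=(x_1,x_2)$ with $\dot x_1=x_2$. Suppose that the noise acts only on the velocity $x_2$, and is uniformly nondegenerate there. Let $G_j$ depend on the state only through $x_1$, with the gradient bound of Example 1. The adjoint $\lambda(s)=\Psi(t,s)^\top\nabla G_j$ solves $\dot\lambda=-A^\top\lambda$, so its velocity component is $(t-s)\nabla_{x_1}G_j+O((t-s)^2)$. The integral in (A3) is therefore at least $ct^3$, for any force law allowed by (A1). This covers the drone model of [1] once its quadratic terms are cut off at large values.

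## VIII. Conclusion

Under (A1)–(A3), process noise takes over the role that convexity or padding plays in other sample-size guarantees. The resulting bound is optimal for the sampled program in case (a), and optimal up to powers of $\log\log(1/\alpha)$ in case (c).

The constants are not optimized, so the results do not certify a particular sample size such as $M=50$. The optimal exponent for feedback laws remains open, as do the sharp order in planar workspaces and the extension to state-dependent noise.

## Appendix

### A. Conventions and standard estimates

Constants $c,C$ may change from line to line. They depend only on $K,n,m,d$ and on the accuracy parameters given in the statement being proved. Dependence on an auxiliary parameter $\delta$ is shown by a subscript. We write $\|\cdot\|$ for the supremum norm, $|\cdot|$ for Euclidean, operator and $L^2$ norms, and $\operatorname{osc}_I$ for oscillation on $I$.

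Let $\bar\Phi$ be the standard normal tail. Its hazard rate at $q$ is at most $1+q_+$, and at least $(1+q)/2$ if $q\ge0$. Hence, for $y\ge0$,

$$\bar\Phi(q-y)\le\bar\Phi(q)e^{y(1+q_+)},\qquad\bar\Phi(q+y)\le\bar\Phi(q)e^{-y(1+q)/2}\ \text{ if }q\ge0.\tag{10}$$

Also, $1+q\asymp\sqrt{\log(1/\bar\Phi(q))}$ for $q\ge0$.

Let $F$ be a continuous functional with $|F(W+\int_0^\cdot\theta)-F(W)|\le L|\theta|$ for all $\theta\in L^2$. Gaussian concentration and isoperimetry [19] give, for $y\ge0$,

$$\mathbb P(F>\mathbb EF+Ly)\le e^{-y^2/2},\qquad\mathbb P(F>z)\le\bar\Phi(q)\implies\mathbb P(F>z+Ly)\le\bar\Phi(q+y).\tag{11}$$

The reflection principle gives

$$\mathbb P(\operatorname{osc}_IW>y)\le2n\exp\big(-y^2/(8n|I|)\big).\tag{12}$$

Let $x$ and $x'$ solve (3) with the paths $W$ and $W+w$. Let $y$ solve the linearization along $x$, namely $y(t)=\int_0^tAy\,ds+\Sigma w(t)$. Gronwall's inequality and Taylor's formula give

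$$\|x'-x\|\le C\sigma\|w\|,\tag{13}$$

$$\Big|\frac{G_j(t,x'(t))-G_j(t,x(t))}\sigma-\langle\nabla G_j(t,x(t)),y(t)\rangle\Big|\le C\sigma\|w\|^2.\tag{14}$$

If $w=\int_0^\cdot\theta$, the inner product equals $\langle\ell_{t,j},\theta\rangle$.

Finally, $|x_u(t)-x_0|\le C(t+\sigma\operatorname{osc}_{[0,t]}W)$. By (A2), there is $c_0=c_0(K)>0$ such that

$$t\le c_0\ \text{ and }\ \sigma\operatorname{osc}_{[0,t]}W\le c_0\implies G_j(t,x_u(t))<-1/K.\tag{15}$$

### B. Proof of Lemma 1

It suffices to prove (7) conditionally on $\xi$. Since $1/\sigma\ge r/K$, (12) provides a constant $t_0\in(0,c_0]$ such that $E_0=\{\sigma\operatorname{osc}_{[0,t_0]}W\le c_0\}$ has probability at least $1-\gamma\alpha/2$. Put $\kappa^2=t_0^K/(2K)$.

*Reduction to finite dimension.* Let $V\subset L^2([0,1],\mathbb R^n)$ consist of the step functions on $S_0$ equal intervals, and let $\Pi$ be the orthogonal projection onto $V$. Each $\ell_{t,j}$ is bounded by $C$, is $C$-Lipschitz on $[0,t]$, and vanishes afterwards. Thus $|\ell_{t,j}-\Pi\ell_{t,j}|^2\le C/S_0\le\kappa^2$ for a suitable constant $S_0$.

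Write $W=W^\perp+\int_0^\cdot\theta$, where the second term is the piecewise linear interpolation of $W$. Then $\theta$ is a standard Gaussian vector in $V$, independent of $W^\perp$. For a suitable $C$, the event $E_1=\{|\theta|\le Cr\}$ has probability at least $1-\gamma\alpha/2$.

Fix $W^\perp$ and put $f(\theta)=Z_u/\sigma$. By (13), $f$ is $C$-Lipschitz, hence differentiable almost everywhere. At a point of differentiability, (14) shows that $\nabla f=\Pi\ell_{t,j}$ for every pair $(t,j)$ attaining the maximum in (4). It also shows that, for a constant $\Lambda$ and all $\theta'\in V$,

$$f(\theta')\ge f(\theta)+\langle\nabla f(\theta),\theta'-\theta\rangle-\Lambda|\theta'-\theta|^2.\tag{16}$$

Let $a\le K^{-2}$, so that $a\varepsilon\le1/K$. If $E_0$ holds and $|f|\le a/r$, then (15) shows that maximizing pairs have $t>t_0$. Assumption (A3) then gives $|\nabla f|\ge\kappa$.

*Transport along the gradient.* Let $E$ be the set of points of differentiability at which $f>-a/r$ and $E_0\cap E_1$ holds. Define

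$$T\theta=\theta+h\nabla f(\theta),\qquad h=\frac{4a}{\kappa^2r},$$

with $a$ so small that $h\Lambda\le1/4$. By (16), $f(T\theta)\ge f(\theta)+\frac34h|\nabla f(\theta)|^2$. So $T$ never decreases $f$ on $E$, and it adds at least $3a/r$ when $|f|\le a/r$. Hence $T(E)\subset\{f>a/r\}$.

Adding (16) to the same inequality with $\theta,\theta'$ exchanged gives

$$|T\theta-T\theta'|\ge(1-2h\Lambda)|\theta-\theta'|\qquad(\theta,\theta'\in E).$$

Thus $T$ has a Lipschitz inverse on $T(E)$. The image under $T$ of Lebesgue measure on $E$ therefore has density at most $(1-2h\Lambda)^{-nS_0}\le e^{Ca}$.

Since $|\theta|\le Cr$ on $E$, the standard Gaussian density satisfies $\varphi(\theta)\le e^{Ca}\varphi(T\theta)$ there. Consequently

$$\int_E\varphi\le e^{Ca}\int_E\varphi\circ T\le e^{2Ca}\int_{\{f>a/r\}}\varphi.$$

Here $C$ does not depend on $a$. Choose $a$ with $e^{2Ca}\le1+\gamma$, integrate over $W^\perp$, and add $\mathbb P(E_0^c\cup E_1^c)\le\gamma\alpha$. ∎

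### C. Proof of Theorem 1

**Lemma 2.** *Let $a,\gamma\in(0,1]$. In each case of Theorem 1, there are a constant $\tau>0$ and a partition of $\mathcal U$ into at most $e^{CD}$ classes with the following property. For each plan $v$ with $p_v(0)\ge\alpha$, there is an event $B_v$ with $\mathbb P(B_v)\le\gamma p_v(0)$, outside which*

$$Z_v>a\varepsilon\implies Z_u>\tau\varepsilon\quad\text{for all }u\text{ in the class of }v.$$

*Proof of Theorem 1.* Take $\gamma=\eta/12$, take $a$ from Lemma 1, and apply Lemma 2. Call a plan $v$ unsafe if $p_v(0)>(1+\eta)\alpha$. In each class that contains an unsafe plan, choose one such $v$ and put $E_v=\{Z_v>a\varepsilon\}\setminus B_v$. Lemma 1 gives $p_v(a\varepsilon)\ge(1-2\gamma)p_v(0)$, so

$$\mathbb P(E_v)\ge(1-3\gamma)p_v(0)\ge(1+\eta/2)\alpha.$$

By Chernoff's bound, the probability that at most $\alpha M$ samples fall in $E_v$ is at most $e^{-\eta^2\alpha M/12}$. Under (8), with probability at least $1-\beta$, this happens in no class. Every unsafe plan $u$ then has $\hat p_u(\tau\varepsilon)>\alpha$. ∎

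In the proof of Lemma 2, $I_1,\dots,I_S$ denote the $S$ equal subintervals of $[0,1]$.

*Proof of Lemma 2, case (a).* Let $S=\lceil C_*/\varepsilon\rceil$ with $C_*\ge K$. Classify plans by the integer vectors $\lfloor S\int_0^{k/S}u\rfloor$, $k\le S$. Consecutive vectors differ by at most $K+1$ in each coordinate, so there are at most $(2K+3)^{mS}$ classes. Two plans in one class satisfy $\|\int_0^\cdot(u-v)\|\le C/S$.

Let $\Xi=\sum_k\operatorname{osc}_{I_k}W$, so that $\Xi\ge\|W\|$. By (3) and (A1), $\sum_k\operatorname{osc}_{I_k}x_v\le C(1+\sigma\Xi)$. Freezing $g(x_v)$ on each $I_k$ and summing by parts gives

$$\Big\|\int_0^\cdot g(x_v)(u-v)\,ds\Big\|\le\frac CS\Big(1+\sum_k\operatorname{osc}_{I_k}x_v\Big).$$

By Gronwall's inequality, $|Z_u-Z_v|\le C(1+\sigma\Xi)/S$.

We have $\mathbb E\Xi\le C\sqrt S$ and $S\ge C_*r^2/K\ge r^2$, and (11) applies to $\Xi$ with $L=1$. So $\Xi\le C\sqrt S$ outside an event $B_v$ of probability at most $\gamma\alpha$. Outside $B_v$,

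$$|Z_u-Z_v|\le C(1/S+\sigma/\sqrt S)\le C\varepsilon/\sqrt{C_*}.$$

Choose $C_*$ so that this is at most $a\varepsilon/2$, and take $\tau=a/2$.

*Case (b).* Let $\delta>0$ be small, and let $S=\lceil C_\delta r^4\rceil$ with $C_\delta\ge1/\delta$. By (12), we can choose $C_0$ independent of $\delta$, and then $C_\delta$, such that

$$\mathcal E=\{\|W\|\le C_0r,\ \operatorname{osc}_{I_k}W\le\delta/r\text{ for all }k\}$$

has probability at least $1-\gamma\alpha/2$.

Consider equations $X(t)=\int_0^t\tilde b(s,X)\,ds+\Sigma W_t$, where $\tilde b(s,\cdot)$ is $K$-Lipschitz and vanishes at $0$. On $\mathcal E$, solutions satisfy $\|X\|\le C_1r$ and $\operatorname{osc}_{I_k}X\le C\delta/r$. Let $\tilde b_k$ be the time average of $\tilde b$ over $I_k$. The drift increment over $I_k$ equals

$$S^{-1}\tilde b_k\big(X((k-1)/S)\big)+O(\delta/(rS)).$$

For two such equations, the discrete Gronwall inequality therefore gives

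$$\max_k\sup_{|y|\le C_1r}|\tilde b_k(y)-\tilde b'_k(y)|\le\delta/r\implies\|X-X'\|\le C\delta/r\ \text{ on }\mathcal E.\tag{17}$$

Let $\bar x_u$ solve (3) with $W=0$. Then $X_u=(x_u-\bar x_u)/\sigma$ solves an equation of this type, with drift

$$\tilde b_u(t,y)=\sigma^{-1}\big(b_u(t,\bar x_u(t)+\sigma y)-b_u(t,\bar x_u(t))\big).$$

Let $\chi$ be the projection onto $[-2,2]$, and define the $K$-Lipschitz functions

$$\Gamma_{u,k}(y)=\chi\Big(\sigma^{-1}\max_{t\in I_k,\,j}G_j(t,\bar x_u(t)+\sigma y)\Big).$$

On $\mathcal E$, we have $\chi(Z_u/\sigma)=\max_k\Gamma_{u,k}(X_u(k/S))+O(\delta/r)$.

We use the entropy bound for Lipschitz functions [20, Theorem 2.7.1]. The $K$-Lipschitz functions on the ball of radius $C_1r$ that are bounded by $2$ at the origin can be split into $\exp(C_\delta r^{2n})$ sets of uniform diameter at most $\delta/r$. Classify plans by the sets that contain $\tilde b_{u,k}$ and $\Gamma_{u,k}$ for $k\le S$. This gives at most $\exp(C_\delta r^{2n+4})$ classes.

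Within a class, (17) gives $|\chi(Z_u/\sigma)-\chi(Z_v/\sigma)|\le C\delta/r$ on $\mathcal E$. Take $\delta$ with $C\delta\le a/2$, and put $B_v=\mathcal E^c$ and $\tau=a/2$.

*Case (c).* Again let $\delta$ be a small constant. If $\sigma\ge\delta r^{-3}$, case (a) gives at most $\exp(Cr^4/\delta)$ classes, which suffices since $d\ge3$. Assume that $\sigma<\delta r^{-3}$, and define $S$ and $\mathcal E$ as in case (b).

*Step 1: linearization.* For a plan $u$ and a pair $(t,j)$, write $\bar G=G_j(t,\bar x_u(t))$ and $\nu=\nabla G_j(t,\bar x_u(t))$. On $\mathcal E$, (13) gives $|G_j(t,x_u(t))-\bar G|\le C\delta\le1/(2K)$.

The plans with $\max_{t,j}\bar G>1/K$ form one class, with $B_v=\mathcal E^c$. They all satisfy $Z_u>1/(2K)\ge\varepsilon$ on $\mathcal E$. For any other plan, call $(t,j)$ *near* if $|\bar G|\le1/K$. Only near pairs can be violated on $\mathcal E$.

Let $A_u(t)=D_xb_u(t,\bar x_u(t))$, and let $Y_u$ be the centered Gaussian process that solves $Y_u(t)=\int_0^tA_uY_u\,ds+\Sigma W_t$. Group the plans so that, within a group, the averages of $A_u$ over each $I_k$ agree to within $\delta/(C_1r^2)$. This requires at most $\exp(C_\delta r^4\log(2r))$ groups.

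Fix a group and let $Y$ be the process of one of its members. By (17), $\|Y_u-Y\|\le C\delta/r$ on $\mathcal E$ for every member $u$.

For a near pair, (15) and (A3) with $W=0$ give $\operatorname{Var}\langle\nu,Y_u(t)\rangle\ge c_0^K/K$. The centered Gaussian variable $\langle\nu,Y_u(t)-Y(t)\rangle$ is bounded by $C\delta$ with probability at least $1/2$, so its standard deviation is $O(\delta)$. For small $\delta$, the standard deviation $\varsigma$ of $\langle\nu,Y(t)\rangle$ thus lies in $[c_1,C]$, with $c_1\in(0,1]$ independent of $\delta$.

Define

$$\mathcal L=\{(t,\mu):|\mu|\le K/c_1,\ \operatorname{Var}\langle\mu,Y(t)\rangle=1\},\qquad F_{(t,\mu)}=\langle\mu,Y(t)\rangle,$$

where $\mu$ is supported on the workspace coordinates. To each near pair associate its *index* $\lambda=(t,\nu/\varsigma)\in\mathcal L$ and its *offset* $o=-\bar G/(\sigma\varsigma)$. Since $\sigma r^2\le\delta/r$, (14) gives, on $\mathcal E$,

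$$G_j(t,x_u(t))/\sigma=\varsigma(F_\lambda-o)+O(\delta/r),\qquad\sup_{\mathcal L}|F|\le C_2r.\tag{18}$$

*Step 2: cells and classes.* Let $s=\delta'/(r\sqrt{\log(2r)})$, where the small constant $\delta'$ is chosen after $\delta$. Split $[0,1]$ into intervals of length at most $s^2$, and the unit sphere of the workspace into sets of diameter at most $s$. Sorting by $(t,\mu/|\mu|)$ splits $\mathcal L$ into at most $Cs^{-d-1}$ cells.

The number $1/|\mu|$ is the standard deviation of $\langle\mu/|\mu|,Y(t)\rangle$, so it varies by $O(s)$ in a cell. Since $|\mu|$ is bounded, $\mu$ also varies by $O(s)$. For a cell $Q$ with time interval $I$, it follows that

$$\operatorname{osc}_QF\le C(s\|W\|+\operatorname{osc}_IW).\tag{19}$$

Let $o_{u,Q}$ be the infimum of the offsets of the near pairs of $u$ with index in $Q$, or $+\infty$ if there are none. Let $\tilde o_{u,Q}$ be its projection onto $[-(C_2+1)r,(C_2+1)r]$. Split the group into classes within which each $\tilde o_{u,Q}$ varies by at most $\delta/r$. The logarithm of the total number of classes is at most

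$$C_\delta(r^4+s^{-d-1})\log(2r),$$

which is $O(D)$ once $\delta$ and $\delta'$ are fixed.

*Step 3: the exceptional event.* Fix $v$ with $p_v(0)\ge\alpha$. For each cell with $o_{v,Q}\le C_2r$, choose a near pair of $v$ with index $\lambda_Q\in Q$ and offset $o_Q\le o_{v,Q}+\delta/r$. Put

$$\zeta_Q=F_{\lambda_Q},\qquad\rho_\lambda=\mathbb E[F_\lambda\zeta_Q],\qquad R_Q=\sup_{\lambda\in Q}|F_\lambda-\rho_\lambda\zeta_Q|.$$

The standard normal variable $\zeta_Q$ is independent of $R_Q$. By (19), $1-\rho_\lambda=\frac12\mathbb E(F_\lambda-\zeta_Q)^2\le Cs^2$ on $Q$. Hence $R_Q$ also obeys the bound in (19), and (12) gives $\mathbb E\exp(cR_Q^2/s^2)\le2$. Moreover, for small $\delta'$,

$$\sup_{\lambda\in Q}|F_\lambda-\zeta_Q|\le R_Q+Cs^2r\le R_Q+\delta/r\quad\text{on }\mathcal E.\tag{20}$$

Define

$$B_Q=\{R_Q>\delta/r,\ \zeta_Q>o_Q-3R_Q\},\qquad B_v=\mathcal E^c\cup\bigcup_QB_Q.$$

By (18), $Z_v>0$ on $\mathcal E\cap\{\zeta_Q>o_Q+1/r\}$. Thus $\bar\Phi(o_Q+1/r)\le p_v(0)+\alpha\le2p_v(0)$. Using independence, (10), the bound $o_Q\le Cr$, and then Cauchy–Schwarz with $rs\le1$, we obtain

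$$\mathbb P(B_Q)\le Cp_v(0)\,\mathbb E\big[e^{CrR_Q}\mathbf 1_{R_Q>\delta/r}\big]\le Cp_v(0)\,(2r)^{-c\delta^2/\delta'^2}.$$

There are at most $C(4r^2/\delta')^{d+1}$ cells. For small $\delta'$, the sum over cells is at most $\gamma p_v(0)/2$, uniformly in $r\ge1$. Hence $\mathbb P(B_v)\le\gamma p_v(0)$.

*Step 4: transferring a collision.* Suppose that $B_v$ fails and $Z_v>a\varepsilon$. By (18), some near pair of $v$ has $F_\lambda-o\ge c_2/r$, with $c_2\in(0,1]$ independent of $\delta$. Its cell $Q$ has $o_{v,Q}\le C_2r$, and (20) gives $\zeta_Q>o_Q-R_Q-2\delta/r$. Since $B_Q$ fails, $R_Q\le\delta/r$. So $\operatorname{osc}_QF\le4\delta/r$, and

$$\inf_QF\ge o_{v,Q}+(c_2-4\delta)/r.$$

Because $\inf_QF\ge-C_2r$, the same inequality holds with $\tilde o_{v,Q}$ in place of $o_{v,Q}$. For $u$ in the class of $v$, we get $\inf_QF\ge\tilde o_{u,Q}+(c_2-5\delta)/r$. In particular $\tilde o_{u,Q}\le C_2r$, so $o_{u,Q}\le\tilde o_{u,Q}$.

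Thus $u$ has a near pair with $F_{\lambda'}-o'\ge(c_2-6\delta)/r$. By (18),

$$Z_u\ge\big(c_1(c_2-6\delta)-C\delta\big)\varepsilon>\tfrac12c_1c_2\,\varepsilon$$

for small $\delta$. Take $\tau=\min(a,c_1c_2)/2$. ∎

### D. Proof of Theorem 2

Under (AL), (11) applies to $Z_u$ with $L=C\sigma$. Together with (10), it gives a constant $c_3\in(0,1]$ such that, for $y\ge0$,

$$p_u(z)\le p\le3\alpha/2\implies p_u(z+y\varepsilon)\le p\,e^{-c_3y}.\tag{21}$$

Let $\delta\le1/5$ denote the small constant called $c$ in the theorem.

*(i)* We apply Theorem 1 twice, each time with failure probability $\beta/2$ and with $2K$ in place of $K$.

First use level $\alpha/4$ and $\eta=1$. This changes $r$ and $D$ by bounded factors. It gives $\tau_1>0$, independent of $\delta$, such that for all $u$,

$$p_u(0)>\alpha/2\implies\hat p_u(\tau_1\varepsilon)>\alpha/4.$$

Next use level $\alpha$ and $\eta=\delta$ for the constraints $G_j+h$, where $h=3\delta\varepsilon/c_3$. These satisfy the assumptions with $2K$ once $h\le1/(2K)$. It gives, for all $u$,

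$$p_u(-h)>(1+\delta)\alpha\implies\hat p_u(-h)>\alpha.$$

Now suppose that $p_u(0)>(1-\delta)\alpha$. Since $(1+\delta)e^{-3\delta}\le1-\delta$, (21) forces $p_u(-h)>(1+\delta)\alpha$. Both implications apply, and the quantile formula in (1) gives

$$\widehat{\mathrm{AV@R}}_\alpha(Z_u)\ge\tau_1\varepsilon/4-3h/4.$$

This is positive for small $\delta$, so $u$ is infeasible.

*(ii)* Let $p_v(0)\le\delta\alpha$, and take $a$ from Lemma 1 with $\gamma=1/4$. Then $p_v(-a\varepsilon)\le\alpha/2$. By (21), the variable $U=(Z_v/\varepsilon+a)_+$ satisfies

$$\mathbb P(U>0)\le\alpha/2,\qquad\mathbb P(U>a+y)\le3\delta\alpha\,e^{-c_3y}\quad(y\ge0).$$

If $Z_v$ is replaced by $\min(Z_v,\varepsilon)$, these bounds hold without (AL), because then $U\le a+1$.

For small $\delta$, they give $\mathbb EU\le3a\alpha/4$ and $\mathbb EU^k\le C^kk!\,\alpha$. Taking $z=-a\varepsilon$ in (1) shows that the true AV@R is negative. By Bernstein's inequality, the sample mean of $U$ is at most $a\alpha$ with probability at least $1-e^{-c\alpha M}\ge1-\beta$. The same $z$ then certifies the sampled constraint. ∎

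### E. Proof of Theorem 3

In both problems, $x_0=0$, $\mathcal U$ consists of all measurable controls with $|u|\le1$, and

$$y(t)=\int_0^tu\,ds,\qquad J(u)=\int_0^1|y(t)|\,dt.$$

The paths $y$ form a compact set on which the cost and the constraint are continuous. Solutions therefore exist whenever the program is feasible.

For each problem, we show that $2\alpha<p_0(0)\le17\alpha$, where $p_0$ refers to $u=0$. We also show that the conclusion holds with probability above $1/2$ when $M\le cD_*/\alpha$.

These two facts suffice. Indeed, with probability at least $(1-17\alpha)^M\ge e^{-34\alpha M}$, no sample collides under $u=0$, which is then the only solution. This probability exceeds $\beta$ if $M\le c\log(1/\beta)/\alpha$. Halving $c$ covers the sum of the two ranges.

*(a)* Let $dx_1=(u+x_2)\,dt$ and $dx_2=\sigma\,dW$, with $W$ scalar. Let $\xi$ be uniform on $[1/2,1]$. Define $q$ by $\bar\Phi(q)=8\alpha$, so that $q\asymp r$. Put $\varsigma(t)=\sqrt{t^3/3}$ and

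$$G(t,x,\xi)=x_1-\sigma q\,\varsigma(\xi)-5|t-\xi|.$$

The integral in (A3) equals $t^3/3$, and all assumptions hold with $K=4$.

The variable $\zeta=\varsigma(\xi)^{-1}\int_0^\xi W_t\,dt$ is standard normal and independent of $\xi$. We have

$$Z_u\ge y(\xi)+\sigma\varsigma(\xi)(\zeta-q),\tag{22}$$

with equality if $\sigma\|W\|\le4$. That condition fails with probability at most $2e^{-8/\sigma^2}\le\alpha$. Hence $8\alpha\le p_0(0)\le9\alpha$.

Let $M\le\delta/(\alpha\varepsilon)$ with $\delta$ small. Since $r\le1/\sigma$, we have $M\le\sigma^{-2}e^{1/\sigma^2}$. So all samples give equality in (22) with probability at least $0.99$.

Put $\Delta_i=\sigma\varsigma(\xi^i)(\zeta^i-q)_+$. By (10), $\mathbb E\Delta_i^2\le C\alpha\varepsilon^2$. With probability at least $0.9$, therefore, $\sum_i\Delta_i^2\le C\delta\varepsilon\le1/4$. On these two events, the path

$$y^*(t)=-\max_i(\Delta_i-|t-\xi^i|)_+$$

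is admissible, avoids all sampled collisions, and costs at most $\sum_i\Delta_i^2$.

Every solution thus has $J\le C\delta\varepsilon$. By Markov's inequality, $|y(\xi)|\le C\delta\varepsilon$ with probability at least $1/2$ over a fresh $\xi$. By (22) and (10), for small $\delta$,

$$p_u(0)\ge\tfrac12\bar\Phi(q+C\delta/r)\ge4\alpha e^{-C\delta}>2\alpha.$$

*(b)* Let $dx=u\,dt+\sigma\,dW$ in $\mathbb R^d$. Equip $[1/2,1)\times\mathbb S^{d-1}$ with the metric $|t-t'|^{1/2}+|\nu-\nu'|$. For a large constant $C_*$ and small $\alpha$, choose $N\asymp(r/C_*)^{d+1}$ points $(t_j,\nu_j)$ with distinct times and mutual distances at least $C_*/r$. At most $Cl^{d+1}$ of them lie within distance $lC_*/r$ of any one point, for $l\ge1$.

Define $q$ by $N\bar\Phi(q)=16\alpha$, so that $r\le q\le2r$ for small $\alpha$. Put

$$G_j(t,x)=\langle\nu_j,x\rangle-\sigma q\sqrt{t_j}-5|t-t_j|.$$

All assumptions hold with $K=4$ when $\sigma\le1/r$.

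The variables $\zeta_j=\langle\nu_j,W_{t_j}\rangle/\sqrt{t_j}$ are standard normal. For $t_j<t_k$ their correlation is $\rho_{jk}=\langle\nu_j,\nu_k\rangle\sqrt{t_j/t_k}$. So $1-\rho_{jk}$ is at least $c$ times the squared distance between the two points. Considering $\zeta_j+\zeta_k$ and using (10) gives

$$\mathbb P(\zeta_j>q,\zeta_k>q)\le\bar\Phi\Big(q\sqrt{2/(1+\rho_{jk})}\Big)\le\bar\Phi(q)\,e^{-q^2(1-\rho_{jk})/8}.$$

We may therefore fix $C_*=C_*(d)$ so that, for every $j$,

$$\sum_{k\ne j}\mathbb P(\zeta_j>q,\zeta_k>q)\le\bar\Phi(q)\sum_{l\ge1}Cl^{d+1}e^{-cC_*^2l^2}\le\tfrac12\bar\Phi(q).\tag{23}$$

Let $\vartheta\in(0,1]$ be a small constant, and suppose that $|y(t_j)|\le\vartheta\varepsilon$ for at least $N/2$ indices. For each of them, $\zeta_j>q+2\vartheta/r$ causes a collision. Bonferroni's inequality, (10) and (23) give

$$p_u(0)\ge\tfrac N2\,\bar\Phi(q)\big(e^{-C\vartheta}-\tfrac14\big)>2\alpha.\tag{24}$$

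This applies in particular to $u=0$.

Next define

$$\Delta_j^i=\max_t\big(\sigma\langle\nu_j,W_t^i\rangle-\sigma q\sqrt{t_j}-4|t-t_j|\big)_+.$$

As $\sigma\to0$, $\Delta_j^i/\sigma$ decreases to $\sqrt{t_j}(\zeta_j^i-q)_+$, and it is dominated by $\|W^i\|$. Similarly, $Z_0/\sigma$ decreases to $\max_j\sqrt{t_j}(\zeta_j-q)$. Using (10), we can choose $\sigma$, depending only on $\alpha$ and $d$, such that:

- $\mathbb E(\Delta_j^i)^2\le C\alpha\varepsilon^2/N$ for all $j$;
- $p_0(0)\le17\alpha$;
- the intervals $[t_j-\sqrt N\varepsilon,\,t_j+\sqrt N\varepsilon]$ are disjoint subsets of $[0,1]$.

Let $M\le\delta N/\alpha$ and $\Delta_j=\max_i\Delta_j^i$. For small $\delta$, Markov's inequality gives $\sum_j\Delta_j^2\le\vartheta^2N\varepsilon^2/2$ with probability at least $0.9$. On this event, the path

$$y^*(t)=-\sum_j(\Delta_j-|t-t_j|)_+\,\nu_j$$

is admissible and costs $\sum_j\Delta_j^2$. It avoids all sampled collisions, because $\langle\nu_j,y^*(t)\rangle\le-\Delta_j+|t-t_j|$.

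Every solution therefore has $J\le\vartheta^2N\varepsilon^2/2$. Since $y$ is $1$-Lipschitz, each index with $|y(t_j)|>\vartheta\varepsilon$ contributes at least $\vartheta^2\varepsilon^2$ to $J$. There are at most $N/2$ such indices, so (24) applies to every solution. ∎
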